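\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{Speculative Decoding Beyond the Logarithm:\\ Tight Speed Limits for Text with Fading Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known speed limits for speculative decoding are logarithmic in the verifier's capacity $P$. They either restrict the algorithm or assume that next-token distributions at different prefixes are independent. We determine the limit for arbitrary lossless algorithms with black-box access to a target whose memory fades. It is governed by $I(\ell)$, the extra log-loss on $\ell$ tokens caused by erasing their context. If $I$ bounds this loss in the mean, the optimal worst-case speedup is $\Theta(\log^2P/I(\log P))$. If the power law $I(\ell)=A\ell^\beta$ bounds it in $L^r$, with $r\beta\ne1$, the optimal speedup is
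\[
\Theta\big((\log P)^{\min\{1/\beta,\ 1+r(1-\beta)\}}\big).
\]
These rates hold for output lengths from polylogarithmic to polynomial in $P$. The algorithms are exact and need no draft model, and one of them attains speedup $\omega(\log P)$ on every stationary target. The matching lower bounds hold for stationary ergodic targets and for approximate sampling.
\end{abstract}

\section{Introduction}

Speculative decoding \citep{leviathan,chen23} exploits the fact that a large language model (LLM) can score $P$ tokens in about the time it takes to score one. A \textbf{drafter} proposes continuations, the \textbf{target} model checks them in one parallel call, and the output keeps the target's distribution. The basic theoretical question is how much speed a capacity of $P$ can buy.

\citet{pankratov} answered it for deterministic drafting, assuming that the next-token distributions at different prefixes are i.i.d. The best speedup is then about $\log P/\mu$, where $\mu$ is the expected entropy. They list stochastic drafting and stationary ergodic targets as open. \citet{pan} extended the logarithmic rate to dependent text for particular drafting protocols. These results suggest that each additive gain in speed requires multiplying the capacity.

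Independence, however, makes a distribution computed at a wrong prefix worthless, and language does not behave this way. A model that reads a passage without its context is surprised by the first few tokens and then recovers. Hilberg's law \citep{hilberg} says that the total extra loss over $\ell$ tokens grows only like $\ell^\beta$, with $\beta$ near $1/2$. The target can therefore write useful drafts before their context exists. We determine how much speed this gives.

\medskip
\noindent\textbf{Contributions.} Let $I(\ell)$ bound the $L^r$ norm of the extra loss on $\ell$ tokens. We allow every adaptive randomized algorithm and charge for every query to the target, including those used for drafting. Our main result (Theorem~\ref{th:main}) is that the optimal worst-case speedup is
\begin{equation}\label{eq:S}
S=\inf_{\ell\ge\log P}\ \ell\cdot\max\Big\{1,\frac{\log P}{I(\ell)}\Big\}^{r}.
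\end{equation}
This holds up to a power of $\log\log P$ for every $I$ and $r$, and up to constants in two cases.
\begin{itemize}
\item For $r=1$ and any $I$, the speedup is $\Theta(\log^2P/I(\log P))$. It is logarithmic exactly when $I$ grows linearly. Every stationary target has a sublinear $I$ (Corollary~\ref{cor:stat}).
\item For $I(\ell)=A\ell^\beta$, the speedup is $\Theta((\log P)^{1+r(1-\beta)})$ if $r<1/\beta$, and $\Theta((\log P)^{1/\beta})$ if $r>1/\beta$.
\end{itemize}
At $\beta=1/2$, a bound on the mean gives $(\log P)^{3/2}$, and a bound on any moment above the second gives $(\log P)^2$. The exponent $1/\beta$ is also the average-case answer for a random token tree with power-law memory (Theorem~\ref{th:random}).

At the technical level, the algorithm builds long drafts by recursively splicing shorter ones. When a splice is too expensive, the draft is cut short. This keeps its law exactly computable, so the final output can be exact. A chaining argument bounds the number of cuts, and the transition at $r\beta=1$ is the one in Kolmogorov's continuity criterion. The lower bound hides a weak random bias in a sliding window. Any algorithm must then discover the blocks of its output almost one at a time.

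\section{Related Work}

\paragraph{Speculative Decoding.}
Practical systems verify trees of drafts \citep{eagle2}. Some use no draft model and rely on Jacobi iteration \citep{fu} or on $n$-gram tables extracted from the target \citep{stewart}. Our simplest drafter is such a table. Our splicing test is the block verification rule of \citet{sun}, started from a weight below one as in traversal verification \citep{weng}. Paying for a likelihood ratio $M$ with $M$ candidates is standard in channel simulation \citep{harsha}.

\paragraph{Limits of Parallel Generation.}
\citet{kobus} relate draft trees to Tunstall codes and channel simulation. \citet{pan} proves that a tree of the drafter's most likely prefixes accepts about $\log P$ tokens divided by a cross-entropy. He also gives a converse, with a KL divergence in the denominator, for independent target distributions. All of these rates are logarithmic. \citet{anari24,anari25} obtain polynomial speedups from an oracle that conditions on arbitrary subsets of positions. The former also observe that a prefix oracle allows no significant speedup for general targets.

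\paragraph{Long-Range Dependence and Splicing.}
For a stationary target, the mean extra loss is the predictive information \citep{bialek}. Recent measurements with LLMs support power laws for it and for its increments \citep{l2m,cagnetta,scheibner}. Joining segments simulated in parallel is an established idea for Markov processes \citep{perez}. Recursive merging appears in divide-and-conquer particle methods \citep{lindsten,corenflos}, which are approximate at finite size. Our lower bound adapts the random-oracle reasoning used for proofs of sequential work \citep{cohen} to a noisy, stationary chain.

\section{Model}

Let $\V$ be a fixed finite vocabulary with $|\V|\ge2$. Logarithms are natural, and $\lambda=\log P$.

\begin{definition}
A \textbf{target} $p$ assigns to each string $x$ a distribution $p(\cdot\mid x)$ on $\V$, called its \emph{row}. We write $p(y\mid x)$ for the probability that the continuation of $x$ begins with $y$. We write $X_1X_2\cdots$ for a sample started from the empty string, and $X_{a:b}=X_{a+1}\cdots X_b$.
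\end{definition}

An algorithm is \emph{lossless} if its output has the law of $X_{0:N}$ for every target.

\subsection{Timing Model}

\begin{assumption}[Parallel Queries]
In each round, the algorithm submits at most $P$ strings and receives their rows. Every prefix of a submitted string must be submitted in that round or earlier. The algorithm has no other access to $p$. Its cost is the number $R\ge1$ of rounds, and its speedup is $N/\E[R]$.
\end{assumption}

This is the verifier of \citet{pankratov}, with no restriction on how queries are chosen or used. Other computation is free, so our lower bounds allow any draft model that is fixed before the target is chosen. Our algorithms use only $\mathrm{poly}(P)$ arithmetic operations per round.

\subsection{Memory Model}

The \emph{cold law} $q$ is the target restarted without context: $q(y)=p(y\mid\varnothing)$, with the same rows as $p$. Our algorithms work unchanged for any other autoregressive law $q$ whose rows cost one query each, such as the target after a fixed filler prompt.

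\begin{definition}[Context Gain]
For $a\le b$, let
\[
G(a,b)=\log\frac{p(X_{a:b}\mid X_{0:a})}{q(X_{a:b})},
\qquad G^*(a,b)=\max_{a\le t\le b}G(a,t)\ge0 .
\]
A \emph{profile} is a nondecreasing function $I:[1,\infty)\to(0,\infty)$ such that $I(\ell)/\ell$ is nonincreasing. For $1\le r<\infty$, the class $\C_r(I)$ consists of the targets with
\[
\|G(a,a+\ell)^+\|_r\le I(\ell)\qquad\text{for all integers }a\ge0,\ \ell\ge1 .
\]
\end{definition}

The norm averages over the target's own text, so individual contexts may have a large gain. No stationarity or mixing is assumed. If $p$ is stationary, then $\E[G(a,b)]$ is the mutual information between $X_{0:a}$ and $X_{a:b}$.

Throughout, $S$ is given by \eqref{eq:S} and $P$ is sufficiently large. Constants may depend on $|\V|$, $r$ and $I$. Note that $\lambda\le S=O(\lambda^{1+r})$. For $p\in\C_r(I)$ and $\theta>1$, Appendix~\ref{app:max} shows that
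\begin{equation}\label{eq:max}
\Pr[G^*(a,a+\ell)>\theta]\le2\Big(\frac{I(\ell)}{\theta-1}\Big)^r,
\qquad \E[G^*(a,a+\ell)]\le1+2I(\ell).
\end{equation}

\subsection{The Bounds for Cold Drafting}

\paragraph{Splicing.}
A \emph{draft} is a random string $Y$ of bounded length. Its \emph{prefix law} is $\rho(y)=\Pr[y\text{ is a prefix of }Y]$. Given an autoregressive law $\pi$ and an integer $M\ge1$, define
\begin{equation}\label{eq:w}
w(\varnothing)=1,\qquad w(yz)=\min\{w(y)\pi(z\mid y),\ M\rho(yz)\}\quad(z\in\V).
\end{equation}
Then $w\le\pi$ and $w\le M\rho$. By induction on the length of $y$,
\begin{equation}\label{eq:full}
w(y)=\pi(y)\quad\text{if }\pi(v)\le M\rho(v)\text{ for every prefix }v\text{ of }y.
\end{equation}

\begin{lemma}[Splicing]\label{lem:splice}
There is a procedure that takes $M$ independent copies of $Y$ and succeeds with probability $\sigma_M=1-(1-1/M)^M\ge1/2$. On success it returns a prefix $y$ of one copy and an extra token $z$. Conditionally on success:
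\begin{enumerate}
\item[(a)] $y$ has prefix law $w$;
\item[(b)] $yz$ is distributed as a sample of $\pi$ cut at a randomized stopping time, and it has a prefix $v$ with $\pi(v)>M\rho(v)$.
\end{enumerate}
The procedure reads only $\pi(\cdot\mid v)$ and $\rho(vz')$, for prefixes $v$ of the copies and tokens $z'$.
\end{lemma}

\begin{proof}
Let $D(y)=w(y)-\sum_zw(yz)\ge0$. Since $w$ vanishes on long strings, the sum of $D$ over $y$ and all its extensions is $w(y)$.

To \emph{test} one copy, scan its prefixes from the longest to the empty one. At the prefix $y$, select $y$ and stop with probability
\[
\frac{D(y)}{M\rho(y)-\sum_zw(yz)}\in[0,1],
\]
where $0/0=0$. We claim that $y$ is selected with probability $D(y)/M$. Suppose this holds for all longer strings. A proper extension of $y$ is then selected with probability $\sum_zw(yz)/M$. So the scan reaches $y$ with probability $\rho(y)-\sum_zw(yz)/M$, and the claim follows.

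Thus a test selects something with probability exactly $1/M$, and the selected string has conditional law $D$. Test all the copies and keep the first selection. This proves (a).

Draw $z$ with probability $(w(y)\pi(z\mid y)-w(yz))/D(y)$. The result $yz$ then has probability $w(y)\pi(z\mid y)-w(yz)$. The same law arises by sampling $\pi$ token by token and continuing after $yz$ with probability $w(yz)/(w(y)\pi(z\mid y))$. A stop at $yz$ requires $w(yz)<\pi(yz)$, so \eqref{eq:full} gives the prefix $v$.
\end{proof}

\paragraph{The outer loop.}
Fix $L$ and $M$. For a position $a$, let $a^+$ be the least multiple of $L$ greater than $a$. Let $\rho^a$ be the prefix law of a draft of length at most $a^+-a$.

An \emph{outer round} starts from the current text $u$, of length $a$. It applies Lemma~\ref{lem:splice} to $\pi=p(\cdot\mid u)$ and $M$ fresh drafts with prefix law $\rho^a$. To do so, it submits $uv$ for every prefix $v$ of these drafts. On success it appends the \emph{phrase} $yz$. The proper prefixes of $uyz$ have then all been submitted, so the next outer round is legal. We stop when the length reaches $N$ and output the first $N$ tokens.

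\begin{lemma}\label{lem:outer}
The outer loop is lossless, and its phrases can be realized as consecutive pieces $X_{a:b}$ of a sample $X$. Call a phrase \emph{short} if $b<a^+$ and $b\le N$, and let $F$ count the short phrases. The expected number of outer rounds is at most $2(\lceil N/L\rceil+1+\E[F])$. Each short phrase has a time $t\in(a,b]$ with
\begin{equation}\label{eq:short}
p(X_{a:t}\mid X_{0:a})>M\rho^a(X_{a:t}).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:splice}(b), the phrases have the same joint law as the pieces obtained by sampling $X$ token by token and tossing the stopping coins along the way. These coins do not affect the law of $X$. The same lemma gives \eqref{eq:short}. Given the history, each phrase takes $1/\sigma_M\le2$ rounds in expectation. At most $\lceil N/L\rceil$ phrases have $b\ge a^+$, and at most one has $b>N$.
\end{proof}

\paragraph{Drafting from a table.}
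Let $k=\lfloor\lambda/(4\log|\V|)\rfloor$, so that $|\V|^k\le P^{1/4}$. In the first round, submit all strings of length less than $k$. After that, length-$k$ samples of $q$ are free. Every outer draft will begin with a \emph{head} of fewer than $k$ uniformly random tokens, which leads from $a$ to the first multiple of $k$ that is at least $a$.

\begin{theorem}[Bound from the Mean Gain]\label{th:mean}
There is a lossless algorithm, which does not depend on $I$, such that for all $N$ and all $p\in\C_1(I)$,
\[
\E[R]=O\big(1+N\,I(\lambda)/\lambda^2\big).
\]
\end{theorem}

\begin{proof}
Take $L=k\lceil\lambda\rceil$ and $M=\lceil|\V|^k\sqrt P\,\rceil$. The draft is a head followed by independent length-$k$ samples of $q$, up to position $a^+$. The table gives its prefix law, and an outer round submits at most $M(L+1)\le P$ strings.

The head contributes at most $|\V|^k$ to the ratio $p/\rho^a$. So by \eqref{eq:short}, each short phrase satisfies
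\[
\sum_{j:\ a\le jk<b}G^*(jk,jk+k)>\lambda/2 .
\]
Different phrases use different $j$. By \eqref{eq:max}, $\E[F]\le(2/\lambda)\lceil N/k\rceil(1+2I(k))$. Since $k=\Theta(\lambda)$ and $I(1)\le I(k)\le I(\lambda)\le\lambda I(1)$, Lemma~\ref{lem:outer} gives the result.
\end{proof}

\paragraph{Drafts made from drafts.}
A table draft loses its context every $k$ tokens. To go faster, we need drafts that keep their context over lengths that cannot be tabulated.

Let $\ell_j=2^jk$, and choose $J$ so that $L=\ell_J$ satisfies $S/2\le L<S$. Then $2^J\le L$ and $J=O(\log\lambda)$. Let $\omega_0,\dots,\omega_J>0$ be weights with sum $1$, to be chosen later. Set
\[
\theta_j=1+\frac{\lambda\omega_j}{8},\qquad
M_j=\lceil L^2e^{\theta_{j-1}}\rceil\quad(j\ge1),\qquad
M=\Big\lceil|\V|^k\prod_{j=0}^J\big(Le^{\theta_j}\big)\Big\rceil .
\]

\begin{definition}[Level-$j$ Draft]
A level-$0$ draft is a length-$k$ sample of $q$. To make a level-$j$ draft, take a level-$(j-1)$ draft $y$. If $|y|<\ell_{j-1}$, return $y$. Otherwise apply Lemma~\ref{lem:splice} to $\pi=q(\cdot\mid y)$ and $M_j$ further independent level-$(j-1)$ drafts. On success, append the selected prefix to $y$ and discard the extra token. On failure, return $y$.
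\end{definition}

A level-$j$ draft has length at most $\ell_j$, and we call it \emph{complete} if equality holds. Its prefix law $\rho_j$ agrees with $\rho_{j-1}$ up to length $\ell_{j-1}$. Beyond that, Lemma~\ref{lem:splice}(a) gives
\begin{equation}\label{eq:rho}
\rho_j(yv)=\rho_{j-1}(y)\,\sigma_{M_j}\,w_y(v)\qquad(|y|=\ell_{j-1},\ v\ne\varnothing),
\end{equation}
where $w_y$ is \eqref{eq:w} for $q(\cdot\mid y)$, $\rho_{j-1}$ and $M_j$. No unknown normalizing constant appears. By induction on $j$, the values $\rho_j(xz)$ for $z\in\V$ can be computed from the rows of $q$ at the substrings of $x$.

The outer draft at position $a$ is built as follows. A \emph{grid interval} of level $j\le J$ is an interval $(i\ell_j,(i+1)\ell_j]$. After the head, the binary expansion of the remaining length splits the rest of $(a,a^+]$ into grid intervals of strictly increasing levels. Fill them with independent drafts of the matching levels, and stop after the first incomplete one. The prefix law $\rho^a$ is the product of the prefix laws of the head and of these pieces.

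\begin{lemma}[Schedule]\label{lem:schedule}
After $J+1$ initial rounds, one outer round can be run in every round, within capacity $P$.
\end{lemma}

\begin{proof}
For each outer round, prepare a separate batch containing $M$ independent drafts of every level. A batch does not depend on the output, so it can be prepared in advance. Perform its splices of levels $1,\dots,J$ in the $J$ rounds before it is used. Each round then contains at most one step of each level and one outer round. Its load is therefore at most the maximum total cost of a batch.

To test a draft $Y$ after $y$, submit all substrings of $yY$. This set is prefix-closed and has size at most $L^2$. An outer test submits the substrings of its draft and at most $L+1$ other strings. So every test costs at most $2L^2$ and obtains all the rows that it needs.

By induction, a level-$j$ draft takes at most $\prod_{i=1}^j(1+M_i)-1$ tests, counting those for its ingredients. A batch and its outer round thus cost at most $2L^2(J+1)M\prod_{i=1}^J(1+M_i)$. The logarithm of this is at most
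\[
k\log|\V|+2\sum_j\theta_j+O(\log^2\lambda)\le\lambda/2+O(\log^2\lambda)\le\lambda .\qedhere
\]
\end{proof}

\paragraph{Counting short phrases.}
Let $B=(c,c+\ell_j]$ be a grid interval. If $j\ge1$, let $c'$ be its midpoint. We say that $B$ raises an \emph{alarm} at time $t\in B$ if either
\begin{enumerate}
\item[(i)] $G(c,t)>\theta_j$, or
\item[(ii)] $j\ge1$, $t>c'$, and $q(X_{c':t}\mid X_{c:c'})>L\,p(X_{c':t}\mid X_{0:c'})$.
\end{enumerate}

\begin{lemma}\label{lem:cover}
Let $t\in B$. If no grid interval contained in $B$ raises an alarm by time $t$, then $\rho_j(X_{c:t})\ge2^{-j}q(X_{c:t})$.
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$ there is equality. For $t\le c'$, apply the hypothesis to the left half of $B$. Otherwise, for every $s\in(c',t]$,
\begin{align*}
q(X_{c':s}\mid X_{c:c'})&\le L\,p(X_{c':s}\mid X_{0:c'})
\le Le^{\theta_{j-1}}q(X_{c':s})\\
&\le Le^{\theta_{j-1}}2^{j-1}\rho_{j-1}(X_{c':s})\le M_j\,\rho_{j-1}(X_{c':s}).
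\end{align*}
The first step uses the absence of alarm (ii) for $B$. The second uses the absence of alarm (i) for its right half, and the third uses the hypothesis for that half. By \eqref{eq:full}, $w_y(X_{c':t})=q(X_{c':t}\mid y)$ for $y=X_{c:c'}$. Now apply \eqref{eq:rho}, with $\sigma_{M_j}\ge1/2$ and $\rho_{j-1}(y)\ge2^{1-j}q(y)$.
\end{proof}

\begin{theorem}[Bound from Higher Moments]\label{th:moments}
For every $r$ and $I$ there is a lossless algorithm such that, for all $N$ and all $p\in\C_r(I)$,
\[
\E[R]=O\big((1+N/S)(\log\lambda)^{r+1}\big).
\]
If $I(\ell)=A\ell^\beta$ with $0\le\beta\le1$ and $r\beta\ne1$, then $\E[R]=O(N/S+\log\lambda)$.
\end{theorem}

\begin{proof}
Consider a short phrase $X_{a:b}$ and the time $t$ from \eqref{eq:short}. Suppose that no grid interval contained in $(a,a^+]$ raises an alarm by time $t$. The head contributes at most $|\V|^k$ to the ratio $p/\rho^a$. By Lemma~\ref{lem:cover} and the absence of alarm (i), a piece of level $j$ contributes at most $2^je^{\theta_j}$. Each level occurs at most once, so the ratio is at most $M$. This contradicts \eqref{eq:short}.

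Hence some grid interval with left endpoint in $[a,b)$ raises an alarm. Different phrases give different intervals, all contained in $(0,N']$, where $N'=L\lceil N/L\rceil\le N+S$. Alarm (i) is controlled by \eqref{eq:max}. Alarm (ii) concerns at most $N'$ intervals and has probability at most $1/L$ for each, by Claim~\ref{cl:max}(a). Writing $g(\ell)=(I(\ell)/\lambda)^r/\ell$, we obtain
\[
\E[F]\le\frac{N'}{L}+2\cdot8^rN'\sum_{j=0}^Jg(\ell_j)\,\omega_j^{-r}.
\]
Choose $\omega_j$ proportional to $g(\ell_j)^{1/(r+1)}$. The sum becomes
\[
\Gamma=\Big(\sum_{j=0}^Jg(\ell_j)^{1/(r+1)}\Big)^{r+1}.
\]

We claim that $g(\ell_j)=O(1/S)$ for every $j$. If $\ell_j\ge\lambda$, then $\ell_j\max\{1,\lambda/I(\ell_j)\}^r\ge S>\ell_j$. The maximum is thus its second term, and $g(\ell_j)\le1/S$. If $\ell_j<\lambda$, then $g(\ell_j)\le(\lambda/k)g(\lambda)$. Taking $\ell=\lambda$ in \eqref{eq:S} gives $Sg(\lambda)\le\max\{1,I(1)\}^r$, which proves the claim.

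It follows that $\Gamma=O((J+1)^{r+1}/S)$. For a power law with $r\beta\ne1$, the numbers $g(\ell_j)$ form a geometric progression with ratio $2^{r\beta-1}\ne1$, so $\Gamma=O(1/S)$. Lemmas~\ref{lem:outer} and~\ref{lem:schedule} complete the proof.
\end{proof}

When $r\beta<1$, the sum $\Gamma$ is dominated by the shortest scale, where brief stretches depend heavily on their context. When $r\beta>1$, it is dominated by the scale at which $I(\ell)\approx\log P$. We show next that both obstacles are real.

\subsection{The Bound for Arbitrary Algorithms}

\paragraph{Aligned strings.}
Let $Q=2PN$. Fix an integer $b$ and $\eps\in(0,1/2]$ with
\begin{equation}\label{eq:eps}
\eps^2b\ge32\log Q .
\end{equation}
Let $f:\{\pm1\}^{2b-1}\to\{\pm1\}$ be uniformly random. For a string $x$ of signs and $t>2b$, define the \emph{window} $W_t=x_{t-2b+1}\cdots x_{t-1}$ and the \emph{score}
\[
\zeta_t=x_t\,x_{t-2b}\,f(W_t).
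\]
The next two lemmas also hold, with the same proofs, for the score $\zeta_t=x_tf(W_t)$.

Cut $x$ into consecutive blocks of length $b$, ignoring any remainder. Call $x$ \emph{aligned} if its windows are distinct and every block after the second has total score at least $\eps b/2$.

\begin{lemma}\label{lem:aligned}
Let $Z$ be a random string of $m\le N$ signs, which may depend on $f$. Suppose each symbol has conditional probability at most $3/4$ given the earlier ones. Suppose also that whenever $W_t$ differs from all earlier windows, $\zeta_t$ has conditional mean $\eps$ given the earlier symbols and scores. Then $Z$ is aligned with probability at least $1-1/Q$.
\end{lemma}

\begin{proof}
Two given windows coincide only if each symbol of the later one equals a specified earlier symbol. This has probability at most $(3/4)^{2b-1}\le Q^{-4}$, since $b\ge128\log Q$. Before the first repeated window, the scores agree with a sequence of i.i.d.\ signs of mean $\eps$. By Hoeffding's inequality, a block of that sequence sums to less than $\eps b/2$ with probability at most $e^{-\eps^2b/8}\le Q^{-4}$. The total failure probability is at most $(N^2+N)Q^{-4}\le1/Q$.
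\end{proof}

\begin{lemma}[Sequentiality]\label{lem:seq}
Suppose that the row at any string depends on $f$ only through the value of $f$ at its last $2b-1$ symbols, when these are signs. Let $m\le N$. For any algorithm, the probability that $R<\lfloor m/b\rfloor/2-1$ and that the output contains an aligned substring of length $m$ is at most $1/Q$.
\end{lemma}

\begin{proof}
Stop the algorithm if it reaches $N$ rounds. Add one last round in which all prefixes of its output are submitted. We may assume that each query exposes the relevant value of $f$.

Say that a submitted string \emph{names} its last $b$ symbols, and let $\tau(u)$ be the first round in which the word $u$ is named. At most $Q$ words are named. Since queries are prefix-closed, each length-$b$ substring of a submitted string is named in the same round or earlier. Therefore, when the queries of round $\tau(u)$ are fixed, no value $f(W)$ with $W$ containing $u$ has been exposed. These values are still independent fair signs.

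Call a triple $(u^-,u,u^+)$ of named sign words a \emph{peak} if $\tau(u)\ge\max\{\tau(u^-),\tau(u^+)\}$. Call a peak \emph{lucky} if $u^-uu^+$ is aligned. A peak is determined once the queries of round $\tau(u)$ are fixed. All $b$ windows of $u^-uu^+$ contain $u$. If they are distinct, their scores are conditionally independent fair signs. So each peak is lucky with conditional probability at most $e^{-\eps^2b/8}\le Q^{-4}$. There are at most $Q^3$ peaks over the whole run, so a lucky one exists with probability at most $1/Q$.

Suppose there is no lucky peak, and let $u_1,\dots,u_n$ be the blocks of an aligned substring of the output, with $n=\lfloor m/b\rfloor$. Then
\[
\tau(u_i)<\max\{\tau(u_{i-1}),\tau(u_{i+1})\}\qquad(1<i<n).
\]
No three of these times are equal. Otherwise an index maximizing $\tau(u_i)$ strictly between the outer two would violate this inequality. All the times lie in $\{1,\dots,R+1\}$, so $n\le2(R+1)$.
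\end{proof}

\begin{theorem}[Lower Bound]\label{th:lower}
Let $|\V|\ge3$ and $N\le P^d$ for a constant $d$. Consider any algorithm whose output is within total variation distance $1/10$ of $X_{0:N}$ for every $p\in\C_r(I)$. Then $\E[R]=\Omega(1+N/S)$ for some stationary ergodic $p\in\C_r(I)$.
\end{theorem}

\begin{proof}
Choose $\ell\ge\lambda$ that attains \eqref{eq:S} within a factor of $2$. For a small constant $c_0\le1/2$, set
\[
b=\lceil128(d+2)\ell\rceil,\quad
\eps^2=\frac{32\log Q}{b},\quad
\delta=\Big(c_0\min\Big\{1,\frac{I(\ell)}{\lambda}\Big\}\Big)^r,\quad
m=\Big\lfloor\frac{\delta N}{4}\Big\rfloor .
\]
Since $\log Q\le(d+2)\lambda$, we have $\eps\le1/2$. Also $\delta N/b=\Theta(N/S)$. If $m<8b$, then $N/S=O(1)$ and $R\ge1$ suffices. Assume $m\ge8b$.

\emph{The target.} We use three tokens, $0$ and $\pm1$. Each position has a mode. The first is \emph{active} with probability $\delta$ and \emph{idle} otherwise. At each later position, the mode is redrawn from this law with probability $1/m$ and kept otherwise. An idle position emits $0$, so the modes are visible in the text. An active position $t$ whose previous $2b$ symbols are all signs emits the sign $z$ with probability
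\begin{equation}\label{eq:register}
\tfrac12\big(1+\eps\,z\,x_{t-2b}\,f(W_t)\big).
\end{equation}
Any other active position emits a fair sign.

Summing \eqref{eq:register} over $x_{t-2b}$ gives $1$, so this rule preserves the uniform law on $\{\pm1\}^{2b}$. Given the modes, the active runs are thus independent samples of one stationary process. The modes are stationary too, so the target is stationary for every $f$. It is ergodic because it is a Markov chain of order $2b$ in which the all-zero state is reachable from every state.

\emph{The target lies in $\C_r(I)$.} Fix $f$ and consider $G(a,a+n)$. The true and cold probabilities differ in two ways. First, the mode at $a+1$ contributes at most $\log(1/\delta)$ if it is active, and at most $-\log(1-\delta)\le2\delta$ if it is idle. Second, each position $t\in(a,a+\min\{n,2b\}]$ that uses \eqref{eq:register} contributes $\log(1+\eps\zeta_t)\le\eps\zeta_t$. Such a position exists only if $a+1$ is active, which has probability $\delta$.

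Given the modes, these scores are i.i.d.\ with mean $\eps$. By Hoeffding's inequality, a sum of $s$ terms $\eps\zeta_t$ has $L^r$ norm at most $\eps^2s+O(\eps\sqrt s)=O(1+\eps^2s)$. Moreover, $\eps^2\min\{n,2b\}=O(\lambda\min\{n/\ell,1\})$. Hence, for a constant $C$ that does not depend on $c_0$,
\[
\|G(a,a+n)^+\|_r\le2\delta+\delta^{1/r}\big(\log(1/\delta)+C\big)+C\delta^{1/r}\lambda\min\{n/\ell,1\}.
\]
The last term is at most $Cc_0I(\ell)\min\{n/\ell,1\}\le Cc_0I(n)$, because $I$ is a profile. The other terms tend to zero with $c_0$. For small $c_0$, the total is at most $I(1)/2+I(n)/2\le I(n)$.

\emph{The target is slow.} Each of the first $\lceil N/2\rceil$ positions independently makes a fresh draw of the active mode with probability at least $\delta/m\ge4/N$. So one of them does with probability at least $1-e^{-2}$. The $m-1$ positions after the first such draw keep the mode with probability at least $1/e$. Given the modes, Lemma~\ref{lem:aligned} applies to this run.

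Thus $X_{0:N}$ contains an aligned substring of length $m$ with probability at least $0.3$, and the output does with probability at least $0.2$. By Lemma~\ref{lem:seq}, with probability at least $0.1$,
\[
R\ge\lfloor m/b\rfloor/2-1\ge m/(4b)=\Omega(N/S).
\]
This is an average over $f$, so it holds for some $f$.
\end{proof}

\subsection{The Tight Bounds}

Let $R^*$ be the infimum, over lossless algorithms, of $\sup_{p\in\C_r(I)}\E[R]$.

\begin{theorem}[Speed Limit under Fading Memory]\label{th:main}
Let $|\V|\ge3$ and $N\le P^d$ for a constant $d$. For every profile $I$ and every $1\le r<\infty$,
\[
\Omega(1+N/S)\le R^*\le O\big((1+N/S)(\log\log P)^{r+1}\big).
\]
Moreover:
\begin{enumerate}
\item[(a)] If $r=1$, then $R^*=\Theta\big(1+N\,I(\log P)/\log^2P\big)$.
\item[(b)] Let $I(\ell)=A\ell^\beta$ with $0\le\beta\le1$ and $r\beta\ne1$, and let $\kappa=\min\{1/\beta,\ 1+r(1-\beta)\}$. If $N\ge(\log P)^\kappa\log\log P$, then $R^*=\Theta\big(N/(\log P)^\kappa\big)$.
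\end{enumerate}
\end{theorem}

\begin{proof}
By Theorems~\ref{th:mean}, \ref{th:moments} and~\ref{th:lower}, it remains to evaluate $S$. For $r=1$, the expression in \eqref{eq:S} is nondecreasing in $\ell$, so $S=\Theta(\lambda^2/I(\lambda))$. For a power law, it equals $\max\{\ell,(\lambda/A)^r\ell^{1-r\beta}\}$. If $r\beta<1$, both terms increase and $S=\Theta(\lambda^{1+r(1-\beta)})$. If $r\beta>1$, the second term decreases and meets the first at $\ell=(\lambda/A)^{1/\beta}$, so $S=\Theta(\lambda^{1/\beta})$. In both cases the exponent is $\kappa$.
\end{proof}

\begin{corollary}[Stationary Targets]\label{cor:stat}
Fix any stationary target, and let $P\to\infty$ with $N\ge\log^2P$. The algorithm of Theorem~\ref{th:mean} has speedup $\omega(\log P)$. If the entropy rate $h$ is positive, deterministic drafting in the sense of \citet{pankratov} has speedup at most $\log(P|\V|)/h$, even with full knowledge of the target.
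\end{corollary}

\begin{proof}
Let $H_\ell$ be the entropy of $X_{0:\ell}$. Its increments decrease to $h$. Hence $I(\ell)=1+H_\ell-h\ell$, interpolated linearly, is a profile with $I(\ell)=o(\ell)$. We have $\E[G(a,a+\ell)]=H_\ell-(H_{a+\ell}-H_a)\le H_\ell-h\ell$. So $p\in\C_1(I)$ by Claim~\ref{cl:max}(b), and Theorem~\ref{th:mean} applies.

A round of deterministic drafting leaves the draft tree through one of at most $P|\V|$ edges. The sequence of these edges is a word of a prefix-free code, and it determines $X_{0:N}$. Therefore $hN\le H_N\le\E[R]\log(P|\V|)$.
\end{proof}

\subsection{The Bound for Random Token Trees}

The target in Theorem~\ref{th:lower} is tuned to $P$. We now give a single random model that has exponent $1/\beta$ at every large capacity. It replaces the independent rows of the i.i.d.\ token tree by a sum of random $n$-gram tables with decaying weights.

Fix $0<\beta<1$ and $\V=\{\pm1\}$. For $j\ge1$, let $f_j:\V^{2^j-1}\to\V$ be independent uniformly random functions. Let $\eps_j$ be proportional to $2^{-j(1-\beta)/2}$, with $\sum_j\eps_j=1/2$. Define
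\[
p(z\mid x)=\frac12+\frac z2\sum_{j:\ 2^j\le|x|}\eps_j\,f_j(\text{last }2^j-1\text{ symbols of }x).
\]

\begin{theorem}\label{th:random}
There is a lossless algorithm with $\E[R]=O(N/(\log P)^{1/\beta}+\log\log P)$ for every choice of the tables. For $N\le P^d$, every lossless algorithm has $\E[R]=\Omega(N/(\log P)^{1/\beta})$ on average over the tables.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix the tables. All row entries lie in $[1/4,3/4]$. At position $a+s$, the true and cold rows differ only in terms with $2^j\ge s$, so their entries differ by at most $\Delta_s=O(s^{-(1-\beta)/2})$. Let $\eta_s$ be their ratio at $X_{a+s}$, minus one. Then $|\eta_s|\le4\Delta_s$. Its conditional mean is the $\chi^2$ divergence between the rows, which is at most $8\Delta_s^2$. We have $G(a,a+\ell)\le\sum_{s\le\ell}\eta_s$ and $\sum_{s\le\ell}\Delta_s^2=O(\ell^\beta)$. Azuma's inequality gives $\|G(a,a+\ell)^+\|_r=O(\ell^\beta)$ for each fixed $r$. Apply Theorem~\ref{th:moments} with $r=2/\beta$.

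\emph{Lower bound.} Take the least $j$ for which $b=2^{j-1}$ and $\eps=\eps_j$ satisfy \eqref{eq:eps}. Then $b=\Theta(\lambda^{1/\beta})$. Fix all tables except $f=f_j$, and use the score $\zeta_t=x_tf(W_t)$. If $W_t$ is new, then $f(W_t)$ is a fair sign given the earlier symbols and scores. So $\zeta_t$ has conditional mean $\eps$. Lemmas~\ref{lem:aligned} and~\ref{lem:seq} with $m=N$ give $R\ge\lfloor N/b\rfloor/2-1$ with probability at least $1-2/Q$. Together with $R\ge1$, this proves the bound.
\end{proof}

\section{Discussion}

A round with capacity $P$ can pay for about $\log P$ nats of mismatch between its drafts and the target. Deterministic drafting spends this on the entropy of the text. A sampled drafter with a fixed error rate spends it on its divergence from the target. Both costs are linear in the draft length, which is why both give logarithmic speedups. A cold draft from the target pays only for the information that the passage shares with its past, and that cost can be sublinear.

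The speed limit is therefore tied to the curve of loss against context length. If the excess loss with $s$ tokens of context decays like $s^{-\gamma}$, with $0<\gamma<1$, then $\beta=1-\gamma$. The mean curve alone guarantees the exponent $1+\gamma$, and nothing better. If the loss has enough moments, the optimal exponent rises to $1/(1-\gamma)$.

\section{Limitations}

\paragraph{Asymptotic Regime.} We report no experiments. The constants depend on $|\V|$, and our parameter choices need capacities far beyond current hardware. The results do not show that cold drafting beats trained drafters at practical budgets.

\paragraph{Memory Assumption.} The measurements cited above concern mean losses on text corpora. Our assumption concerns the target's own samples, and for $r>1$ it involves higher moments. We have not tested it on LLMs.

\paragraph{Remaining Gaps.} For $r>1$, a factor $(\log\log P)^{r+1}$ remains for general profiles and at $r\beta=1$. The lower bounds assume $N\le P^d$, since a long enough run could tabulate the function $f$. They also assume black-box access, and do not cover drafters that inspect the target's weights.

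\appendix
\section{Likelihood-ratio bounds}\label{app:max}

\begin{claim}\label{cl:max}
For every target and all $a\le b$:
\begin{enumerate}
\item[(a)] Let $\pi$ be an autoregressive law determined by $X_{0:a}$, and let $x>0$. Given $X_{0:a}$, the probability that $\pi(X_{a:t})\ge x\,p(X_{a:t}\mid X_{0:a})$ for some $t\ge a$ is at most $1/x$.
\item[(b)] $\E[G(a,b)^+]\le\E[G(a,b)]+1$.
\item[(c)] $\Pr[G^*(a,b)>\theta]\le2\Pr[G(a,b)>\theta-1]$ for $\theta\ge0$.
\end{enumerate}
\end{claim}

\begin{proof}
The ratio $\pi(X_{a:t})/p(X_{a:t}\mid X_{0:a})$ is a nonnegative supermartingale in $t$ that starts at $1$. Ville's inequality states that such a process reaches $x$ with probability at most $1/x$. This is (a).

Taking $\pi=q$ gives $\Pr[G(a,b)\le-s]\le e^{-s}$. So the negative part of $G(a,b)$ has mean at most $1$, which is (b).

For (c), condition on the first time $t\le b$ with $G(a,t)>\theta$ and on $X_{0:t}$. If $G(a,t)=\infty$, then $G(a,b)=\infty$. Otherwise apply (a) at position $t$ with $\pi=q(\cdot\mid X_{a:t})$. It shows that $G(a,b)>G(a,t)-1$ with probability at least $1-1/e\ge1/2$.
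\end{proof}

The first bound in \eqref{eq:max} follows from (c) and Markov's inequality. The second follows by integrating (c) over $\theta\ge1$.

\end{document}
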